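# Statistical Test for Vision Transformer Attention under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A Vision Transformer (ViT) chooses its attention region by looking at the noisy image, so a test of that region must account for selection. The existing selective test assumes Gaussian noise with known covariance. We replace this assumption by one noise-only reference image. The noise law is unknown. It may be any i.i.d. law with sub-exponential tails, or that of a finite-range dependent field with such tails and a white Gaussian component. For a fixed pre-normalization ViT with bounded weights and a bounded image with $n$ pixels, we construct confidence intervals for the intensity contrast of the attention region, valid simultaneously over all thresholds. Their half-width is $\mathrm{polylog}(n)/\sqrt n$ when the region and its complement each fill a fixed fraction of the image and few attention scores lie near the threshold. Both conditions are observable, and the rate is optimal up to logarithms. Coverage is not conditional on the region, and we show that conditional tests can be powerless under non-Gaussian noise. The main tool is an approximate Stein identity for every bounded noise law, in which accuracy $\delta$ costs a sharp factor of order $\log\log(1/\delta)$. The results are theoretical, and the constants are large.

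## 1 Introduction

The Vision Transformer (ViT) represents an image by patches that interact through self-attention (Dosovitskiy et al., 2021). Its attention weights can be aggregated into a map over the pixels (Abnar and Zuidema, 2020). In a medical image, one would like to know whether the region highlighted by this map really differs from its surroundings. An ordinary two-sample test cannot tell, because the network may have highlighted pixels on account of their noise.

Shiraishi et al. (2024) posed this testing problem and treated it by conditional selective inference (SI) (Lee et al., 2016), extending work on piecewise linear networks (Duy et al., 2022; Miwa et al., 2023). Their work leaves two questions open.

The first concerns the noise, which their guarantee requires to be Gaussian with known covariance. In their experiments, error control appears to fail for exponentially modified Gaussian noise within Wasserstein distance 0.04 of the standard normal. Existing asymptotic justifications of SI need restrictions on the dimension or on the selection event (Tian and Taylor, 2017; Tibshirani et al., 2018).

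The second concerns power, for which they give no guarantee. Conditioning can be expensive: for the Lasso in proportional dimension, it lengthens intervals by a factor of order $\sqrt n$ (Ota, 2027). Simultaneous inference over all $2^n$ regions, in the manner of Berk et al. (2013), also costs a factor of order $\sqrt n$.

We address both questions for an unconditional error guarantee. Under the assumptions of §2, selection by attention and ignorance of the noise law together cost only logarithmic factors. The region is the one selected on the original image, without data splitting or added noise.

Our approach is to estimate the selection bias and subtract it. For known noise families, this goes back to Stein (1981) and to Robbins's estimators of selected sums (see Zhang, 2005). The closest results are those of Gupta and Rusmevichientong (2021) and Gupta et al. (2021) on weakly coupled optimization problems. The latter obtain relative error $n^{-1/3}$, up to logarithms, for Gaussian noise with known variances. Their bias need not vanish for other noise laws.

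Exact Stein identities exist for known infinitely divisible laws (Averkamp and Houdré, 2006); see Fathi et al. (2022) and Torres (2026) for other extensions. The exact Fourier construction divides by the characteristic function, which in general may vanish. One could instead deconvolve, using a noise sample (Neumann, 1997) or compact support (Meister, 2007), but deconvolution can have logarithmic rates (Fan, 1991). We show that the selection bias is much easier to estimate than the distribution of the signal.

The paper makes three contributions. First, we give a finite-sample confidence guarantee for attention regions under unknown noise (§2). Second, we prove an approximate Stein identity for all bounded noise laws, determine its worst-case cost, and build the test from it (§3). Third, we prove that the rate is optimal up to logarithms and that a conditional version of the result is impossible (§4).

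## 2 Statistical Test under Unknown Noise

**Notations.** Let $\Omega\subset\mathbb Z^2$ be a square of $n$ pixels. Distances between pixels are measured in the maximum norm. We observe
$$X=\mu+\varepsilon\in\mathbb R^\Omega,$$
where $\mu$ is deterministic and unknown. We also observe a *reference image*, which is an independent copy of the noise on a square of $m\le n$ pixels. The noise follows one of two models.

- **(I) Independent noise.** The $\varepsilon_i$ are i.i.d. with an arbitrary unknown law. This law need not be symmetric, centered or continuous.
- **(D) Dependent noise.** We have $\varepsilon_i=T\big((\omega_{i+s})_{\|s\|_\infty\le r}\big)+\sigma G_i$. Here $(\omega_s)_{s\in\mathbb Z^2}$ are i.i.d., and the $G_i$ are i.i.d. standard normal and independent of $\omega$. The measurable function $T$, the law of $\omega_s$ and $\sigma$ are unknown. The range $r$ and a lower bound $\sigma_0>0$ for $\sigma$ are known.

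For a level $\alpha\in(0,1/2]$, we assume that a number $R\in[1,n]$ is known such that
$$\|\mu\|_\infty\le R,\qquad \mathbb P(|\varepsilon_i|>R)\le \frac{\alpha}{8n}.\tag{1}$$
For bounded images and a known sub-exponential tail bound, one can take $R=O(\log(n/\alpha))$.

**Attention Scores.** Let $a_i(X)$ be the attention score of pixel $i$ before min-max normalization, as defined in Appendix A. The network is fixed independently of $X$ and of the reference image. We use only the following property.

Real-valued scores are *$(B,\rho,w)$-regular*, with $B\ge1$, $0<\rho\le1$ and an integer $w\ge1$, if:

1. each $a_i$ extends holomorphically to the tube $\{z\in\mathbb C^\Omega:\|\operatorname{Im}z\|_\infty<\rho\}$, with $|a_i|\le B$ there;
2. $|a_i(z)-a_i(z')|\le B/n$ whenever $z,z'$ in the tube differ only at one pixel, at distance greater than $w$ from $i$.

**Lemma 1.** *The scores of the pre-normalization ViT in Appendix A are $(B,\rho,w)$-regular, with $w$ equal to twice the patch side. The constants $B$ and $\rho$ depend only on the patch size, depth, widths, number of heads, normalization constant and a bound on the weights. They do not depend on $n$ or on the positional embeddings.*

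The proof is in Appendix B.3. It follows the mean-field view of attention (see Castin et al., 2024).

**Statistical Inference.** For $t\in\mathbb R$, define the attention region, its total intensity and its contrast by
$$\mathcal M_t=\{i:a_i(X)>t\},\qquad S_t=\sum_{i\in\mathcal M_t}\mu_i,\qquad \theta_t=\frac{S_t}{|\mathcal M_t|}-\frac{S_{-\infty}-S_t}{|\mathcal M_t^c|}.$$
Here $S_{-\infty}=\sum_i\mu_i$, and $\theta_t$ is defined when $\emptyset\ne\mathcal M_t\ne\Omega$. Thresholding the normalized map at $\tau$ corresponds to
$$t=(1-\tau)\min_i a_i(X)+\tau\max_i a_i(X).$$
For this $t$, the null hypothesis of Shiraishi et al. (2024) is $\mathrm H_0:\theta_t=0$.

We also need the number of borderline pixels,
$$n_t=\#\{i:|a_i(X)-t|<h\},\qquad h=\frac{\log^2n}{\sqrt n}.$$
Procedure 1 in §3 gives estimates $\hat S_t$. Substituting them into the formula for $\theta_t$ gives $\hat\theta_t$.

**Theorem 1.** *Suppose that the scores are $(B,\rho,w)$-regular, the noise follows (I) or (D), and (1) holds. Let $n\ge16$ and $(2w+1)^2\le m\le n$. Put*
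$$\mathcal E=C\,R\,\ell\,\log(n/\alpha)\,\frac{n}{\sqrt m},\qquad \ell=\begin{cases}R\log^2n&\text{under (I)},\\ (R^2\log n)^{(2w+1)^2/4}&\text{under (D)},\end{cases}$$
*where $C$ is a sufficiently large constant depending only on $B,\rho,w$ and, under (D), on $r,\sigma_0$. With probability at least $1-\alpha$,*
$$|\hat S_t-S_t|\le\mathcal E+Rn_t\qquad\text{for all }t\in\mathbb R.\tag{2}$$
*On this event, for every $t$ with $\emptyset\ne\mathcal M_t\ne\Omega$,*
$$|\hat\theta_t-\theta_t|\le W_t:=\frac{3(\mathcal E+Rn_t)}{\min(|\mathcal M_t|,|\mathcal M_t^c|)}.\tag{3}$$

The proof is in Appendix B.1.

**Error Rate and Power.** We reject $\mathrm H_0$ when $|\hat\theta_t|>W_t$. On the event in Theorem 1, no true null hypothesis is rejected, and every contrast with $|\theta_t|>2W_t$ is detected. The threshold may therefore be chosen after viewing the image and the attention map. One may also choose among $k$ fixed regular maps, by using level $\alpha/k$ for each.

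The term $Rn_t$ is negligible for most thresholds. For every image, $\int n_t\,dt=2hn$. Hence $n_t\le\sqrt n\log^3n$ for all $t$ outside a set of length at most $2/\log n$. On the scale of $\tau$, this length is divided by $\max_ia_i-\min_ia_i$.

Consider such a threshold, and suppose that the region and its complement each contain a fixed fraction of the pixels. For $m=n$, fixed $\alpha$ and bounded $\mu$, the half-width is as follows.

| Unknown noise | $W_t$ |
|---|---|
| (I), bounded | $O(\log^3n/\sqrt n)$ |
| (I), sub-exponential | $O(\log^5n/\sqrt n)$ |
| (D), sub-exponential | $(\log n)^{O(w^2)}/\sqrt n$ |

For comparison, a region fixed in advance under known white Gaussian noise gives half-width of order $1/\sqrt n$.

## 3 Computing the Bias Correction

In this section, pixel values are measured in units of $R$. Signal and noise then lie in $[-1,1]$, except on an event of small probability. We write $\mathrm i$ for the imaginary unit.

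**An Approximate Stein Identity.** If a pixel receives the weight $f(\mu+\varepsilon)$, it contributes $\mathbb E[\varepsilon f(\mu+\varepsilon)]$ to the bias. For centered Gaussian noise of variance $\sigma^2$, the statistic $\sigma^2f'(X)$ has this expectation for every $\mu$. The next theorem supplies a replacement for $\sigma^2f'$ under any bounded law, one frequency at a time.

**Theorem 2.** *There are absolute constants $C_0,c_0>0$ with the following properties.*

*(a) Let $\varepsilon$ be any random vector in $\mathbb R^q$ with $|\varepsilon_1|\le1$. Let $J\ge16$ be an integer and $\Lambda_0=C_0\log\log J$. For every $k\in\mathbb Z^q$ there is a function*
$$g_k(x)=e^{\mathrm ik\cdot x}\sum_{|l|\le J}c_le^{\mathrm ilx_1},\qquad\sum_l|c_l|\le\Lambda_0,\tag{4}$$
*such that, for all $\nu\in\mathbb R^q$ with $|\nu_1|\le1$,*
$$\big|\mathbb E g_k(\nu+\varepsilon)-\mathbb E[\varepsilon_1e^{\mathrm ik\cdot(\nu+\varepsilon)}]\big|\le\Lambda_0/J.\tag{5}$$

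*(b) For every sufficiently small $\delta>0$, there are a law on $[-1,1]$ and an integer $k$ with the following property. Any trigonometric polynomial that makes the left side of (5) at most $\delta$ for all $|\nu|\le1$ has coefficients of $\ell_1$ norm at least $c_0\log\log(1/\delta)$.*

The proof is in Appendix B.2. Since part (a) needs no smoothness, it applies to the empirical law of the reference image. The small coefficient norm then lets us pass from the empirical law to the true law.

Part (a) follows by duality from the next lemma. Bernstein's inequality bounds the derivative of a band-limited product $FG$ in terms of the size of the product. The lemma bounds each of the two terms of that derivative almost as well.

**Lemma 2.** *Let $F,G$ be entire with $|F(z)|,|G(z)|\le e^{2|\operatorname{Im}z|}$. If $|FG|\le\delta$ on $\mathbb R$, where $0<\delta\le1$, then*
$$|FG'|\le C\delta\log\big(2+\log(1/\delta)\big)\quad\text{on }\mathbb R,$$
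*for an absolute constant $C$.*

The proof is in Appendix B.4.

**The Correction Operator.** Each pixel $i$ has a window $\mathcal W_i$. Under (I), it is $\{i\}$. Under (D), it consists of the pixels of $\Omega$ within distance $w$ of $i$. We list pixel $i$ as the first coordinate of its window.

Let $\hat P_i$ be the empirical law of the noise on this window. Under (I), it uses all $m$ reference pixels. Under (D), take a largest grid of squares of side $2w+1$ in the reference image, at mutual distances greater than $2r$. Then $\hat P_i$ is the marginal of their empirical law that corresponds to $\mathcal W_i$.

Apply Theorem 2(a) to $\hat P_i$ with $J=n^5$. Conditions (4) and (5) are convex constraints on $(c_l)$, and we take the solution of least Euclidean norm.

Extend a function $f$ on $[-2,2]^{\mathcal W_i}$ to a $2\pi$-periodic function. Under (I), fill the gap by linear interpolation. Under (D), fill it by zero. With $\hat f(k)$ the Fourier coefficients of the extension, define
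$$\mathcal K_if=\operatorname{Re}\sum_{\|k\|_\infty\le K}\hat f(k)\,g_k,\qquad K=\begin{cases}J&\text{under (I)},\\ \lceil C_1R\sqrt{\log n}\,\rceil&\text{under (D)}.\end{cases}\tag{6}$$
The constant $C_1$ depends only on $w$ and $\sigma_0$, and is fixed in the proof of Lemma 4.

**Application to the Attention Map.** Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $x[y]$ be the image $x$ with its values on $\mathcal W_i$ replaced by $y$. For a threshold $t$, put $t'=h\lfloor t/h\rfloor$ and
$$f_{i,x}(y)=\psi\Big(\frac{a_i(x[y])-t'}{h}\Big).\tag{7}$$
This function describes how the selection of pixel $i$ responds to its own window.

> **Procedure 1: Bias-Corrected Intensity of the Attention Region**
>
> 1. Divide all pixel values by $R$. If an image value lies outside $[-2,2]$ or a reference value lies outside $[-1,1]$, set $\hat S_t=0$ and stop.
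> 2. Construct the operators $\mathcal K_i$ from the reference image.
> 3. Return
> $$\hat S_t=R\sum_{i\in\Omega}\Big\{X_i\,f_{i,X}(X_{\mathcal W_i})-(\mathcal K_if_{i,X})(X_{\mathcal W_i})\Big\}.$$

The estimate is constant for $t\le-B-h$, and we call this value $\hat S_{-\infty}$.

## 4 Lower Bounds

Both results of this section use the *brightness ViT* of Appendix A. It has one layer and ranks pixels by their observed values. The proofs are in Appendix B.5.

**Optimality of the Rate.** The factor $1/\sqrt m$ in (3) is necessary, even for a family of smooth noise laws that satisfy both (I) and (D).

**Theorem 3.** *Let $1\le m\le n$, with $n$ larger than an absolute constant. For the brightness ViT, choose the threshold so that $\mathcal M_t=\{i:X_i>0\}$. Suppose that an interval computed from $X$ and the reference image contains $\theta_t$ with probability at least $0.9$, for all $\mu\in[-1,1]^\Omega$ and all i.i.d. noise laws*
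$$P_u=\tfrac12\mathcal N(-u,1)+\tfrac12\mathcal N(u,1),\qquad0\le u\le1.$$
*Then, for $\mu=0$ and one of these laws, its length is at least $1/(10\sqrt m)$ with probability at least $1/2$.*

In this statement we set $\theta_t=0$ if the region is empty or full.

**Conditional Error Control.** Conditional SI controls the error given the selected region. For some non-Gaussian noise, this requirement removes all power, even if the noise law is known.

**Theorem 4.** *Let the noise be i.i.d. standard exponential. Let $\mathcal M$ be the region of the brightness ViT for any measurable rule that chooses the threshold from $X$. Fix $\emptyset\ne M\ne\Omega$. Suppose that a test has level $\alpha$ conditionally on $\mathcal M=M$, for every $\mu\in[0,1]^\Omega$ with zero contrast on $M$. Then*
$$\mathbb P_\mu(\text{reject}\mid\mathcal M=M)\le\alpha$$
*for every $\mu\in[0,1]^\Omega$ that attains its maximum at some pixel outside $M$ and gives $\{\mathcal M=M\}$ positive probability.*

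For example, let $\mu$ equal $1$ on half of the image and $0$ elsewhere, and select the brightest quarter of the pixels. The region always omits a pixel with $\mu_i=1$. Hence every conditionally valid test has power at most $\alpha$, at every resolution. Yet the contrast tends to about $0.31$, and the test of Theorem 1 with $m=n$ has power tending to one.

## 5 Conclusion

Under models (I) and (D), one noise-only image suffices to test a large attention region at nearly the rate available for a region fixed in advance. The proof combines a Stein identity for all bounded noise laws with the weak influence of a single patch on distant attention scores.

The result has limitations. The noise must be additive, stationary and distributed as in the reference image. Model (D) has finite range, so it does not contain every known-covariance Gaussian model. The constants grow rapidly with depth and weight size, and the procedure is expensive. We report no experiments and do not claim short intervals at present image sizes.

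## A Details of the Vision Transformer Model

**Structure.** The image is divided into $N=n/b^2$ patches of side $b$. Token $u_0\in\mathbb R^d$ is a fixed class token. For $1\le j\le N$, token $u_j$ is a linear function of patch $j$ plus an arbitrary positional embedding. Each of the $L$ blocks computes
$$v_j=u_j+\sum_{p=1}^H\sum_{k=0}^NA^{p}_{jk}\,V_p(\mathrm{LN}(u_k)),\qquad u_j^{\rm new}=v_j+\mathrm{MLP}(\mathrm{LN}(v_j)),$$
where
$$A^p_{jk}=\operatorname{softmax}_k\big(Q_p(\mathrm{LN}(u_j))\cdot K_p(\mathrm{LN}(u_k))\big).$$
The maps $Q_p,K_p,V_p$ are affine, and the MLP uses the GELU activation. With $\Pi$ the centering matrix and $\epsilon_0>0$,
$$\mathrm{LN}(u)=\gamma\odot\frac{\Pi u}{\sqrt{\epsilon_0+(\Pi u)\cdot(\Pi u)/d}}+\beta.$$
Weights may differ between sublayers. All weights other than the class token and the positional embeddings obey a common bound.

**Attention Map.** Let $\hat A_l$ be the average of the attention matrices of block $l$. Following Abnar and Zuidema (2020), let $\bar A=\prod_l(I+\hat A_l)$, in any fixed order. Patch $k$ has score $N\bar A_{0k}$. The pixel score $a_i$ is a fixed convex combination of the scores of its own patch and the at most eight adjacent patches. This includes bilinear upsampling. The factor $N$ has no effect after min-max normalization.

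**The Brightness ViT.** Take $b=L=H=1$ and $d=2$, embed a pixel as $(x,-x)$, and use no positional embedding. Take $\gamma=(1,1)$, $\beta=0$, the constant query $1$, and the first normalized coordinate as the key. Then
$$a_i(X)=c(X)\exp\Big(X_i\big/\sqrt{X_i^2+\epsilon_0}\Big),\tag{8}$$
where $c(X)$ does not depend on $i$ and lies between two positive constants. Thus the scores have the same order as the pixel values.

## B Proofs

The letters $C$ and $c$ denote positive constants that may change between lines. They depend only on the quantities allowed in the statement being proved.

### B.1 Proof of Theorem 1

We use the following inequality of Bousquet et al. (2020, §3.1), which sharpens Feldman and Vondrák (2019).

> Let $Z_1,\dots,Z_k$ be independent, and let $Y_1,\dots,Y_k$ be functions of them. Suppose that $|\mathbb E[Y_i\mid Z_i]|\le M$ and $\mathbb E[Y_i\mid(Z_j)_{j\ne i}]=0$. Suppose also that changing one $Z_j$ with $j\ne i$ changes $Y_i$ by at most $\beta$. Then, for $p\ge2$,
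> $$\Big\|\sum_iY_i\Big\|_{L^p}\le12\sqrt2\,pk\beta\lceil\log_2k\rceil+4M\sqrt{pk}.\tag{9}$$

**Reduction to bounded noise.** Rescale by $R$, so that the tube has width $\rho/R$. Clip all noise values in both images to $[-1,1]$. By (1), this changes the data with probability at most $\alpha/4$. It therefore suffices to prove (2) for the clipped noise, with failure probability $3\alpha/4$. Clipping preserves stationarity and the range of dependence.

Write $\lambda=\log(n/\alpha)$. We use the following norm and parameters.

| | $\lVert f\rVert$ | $\kappa$ | $\Lambda$ |
|---|---|---|---|
| (I) | $\lVert f\rVert_\infty+\int_{-2}^2\lvert f'\rvert$ | $R\log n$ | $\log n\,\log\log n$ |
| (D) | $\lVert f\rVert_\infty$ | $1$ | $\ell\log\log n$ |

In both cases, $\Lambda\kappa=\ell\log\log n$.

**Lemma 3.** *We have $\|f_{i,x}\|\le C\kappa$. If $x,x'$ differ only at one pixel, at distance greater than $w$ from $i$, then*
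$$\|f_{i,x}-f_{i,x'}\|\le C\kappa/(nh).$$
*Under (I), $f_{i,x}$ has Lipschitz constant at most $Cn^{3/2}$.*

*Proof.* Under (D), the claims follow from regularity and the boundedness of $\psi'$.

Under (I), let $a$ be real on $\mathbb R$, and holomorphic and bounded by $B$ on $|\operatorname{Im}y|<\rho/R$. We first show that
$$\int_{-2}^2|a'(y)|\,\mathbf 1\{t'<a(y)<t'+h\}\,dy\le C\kappa h.\tag{10}$$
Split $[-2,2]$ into at most $CR$ intervals of length at most $\rho/R$. On one such interval, let $P$ be the Taylor polynomial of degree $k$ at the midpoint. Cauchy's estimates give
$$|a-P|\le B2^{-k},\qquad\int|a'-P'|\le B(k+2)2^{1-k}.$$
Both are at most $h$ for $k=\lceil C\log n\rceil$. A nonconstant $P$ takes each value at most $k$ times, so
$$\int|P'|\,\mathbf 1\{t'-h<P<t'+2h\}\le3hk.$$
This interval therefore contributes at most $3hk+h$ to (10). Summing over the intervals proves (10).

Since $\psi'$ and $\psi''$ vanish outside $(0,1)$, (10) shows that $\psi((a-t')/h)$ and $\psi'((a-t')/h)$ both have norm at most $C\kappa$.

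Now let $a(y)=a_i(x[y])$ and $\tilde a(y)=a_i(x'[y])$. Regularity and Cauchy's estimates give $\|a-\tilde a\|_\infty\le B/n$ and $\|a-\tilde a\|\le CR/n$. Write
$$f_{i,x}-f_{i,x'}=\frac{a-\tilde a}{h}\int_0^1\psi'\Big(\frac{sa+(1-s)\tilde a-t'}{h}\Big)ds.$$
The second claim follows from $\|fg\|\le\|f\|\|g\|_\infty+\|f\|_\infty\|g\|$. Finally, $|f_{i,x}'|\le CR/h\le Cn^{3/2}$. ∎

**Lemma 4.** *For every reference image, $\|\mathcal K_if\|_\infty\le C\Lambda\|f\|$. With probability at least $1-\alpha/4$ over the reference image,*
$$\big|\mathbb E[\varepsilon_if(\nu+\varepsilon_{\mathcal W_i})-(\mathcal K_if)(\nu+\varepsilon_{\mathcal W_i})]\big|\le C\Lambda\|f\|\sqrt{\lambda/m}+C/n\tag{11}$$
*for all $i$, all $\nu\in[-1,1]^{\mathcal W_i}$ and all measurable $f$ with values in $[0,1]$. Under (I), we also require $f$ to be $Cn^{3/2}$-Lipschitz. The expectation is taken with the reference image fixed.*

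*Proof.* Under (I), integration by parts gives $|\hat f(k)|\le C\|f\|/(1+|k|)$. Under (D), Parseval's identity gives
$$\sum_{\|k\|_\infty\le K}|\hat f(k)|\le(2K+1)^{|\mathcal W_i|/2}\|f\|.$$
In both cases,
$$\Lambda_0\sum_{\|k\|_\infty\le K}|\hat f(k)|\le C\Lambda\|f\|.\tag{12}$$
Together with (4), this proves the first claim.

For the rest of the proof, write $\varepsilon$ for the noise on the window and $\varepsilon_1$ for its value at pixel $i$. All the laws $\hat P_i$ are marginals of one empirical law, based on at least $cm$ i.i.d. observations. There are at most $n^C$ frequencies with $\|k\|_\infty\le K+J$. By Hoeffding's inequality, with probability at least $1-\alpha/4$, the empirical and true means of $e^{\mathrm ik\cdot\varepsilon}$ and $\varepsilon_1e^{\mathrm ik\cdot\varepsilon}$ differ by at most $C\sqrt{\lambda/m}$ at all these frequencies.

On this event, (5) holds under the true law with right side $C\Lambda_0\sqrt{\lambda/m}$. Multiply by $\hat f(k)$, sum, and use (12). It remains to bound $\mathbb E[\varepsilon_1v(\nu+\varepsilon)]$, where
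$$v(y)=f(y)-\sum_{\|k\|_\infty\le K}\hat f(k)e^{\mathrm ik\cdot y}$$
and $f$ denotes the periodic extension.

Under (I), the Cauchy–Schwarz inequality gives $\|v\|_\infty\le C\|f'\|_\infty/\sqrt J\le C/n$.

Under (D), write the rescaled noise before clipping as $\zeta+\sigma'G$, where $\sigma'\ge\sigma_0/R$ and $G$ is independent of $\zeta$. Symmetry and unimodality of $G_1$ give
$$\mathbb P(|\zeta_1+\sigma'G_1|>1)\ge\max\big\{\tfrac12\mathbb P(|\zeta_1|>1),\ \mathbb P(|\sigma'G_1|>1)\big\}.$$
By (1), it follows that $\sigma'\le1$ and $\mathbb P(|\zeta_1|>1)\le1/n$. Thus $\varepsilon_1v(\nu+\varepsilon)$ agrees, outside an event of probability $C/n$, with
$$Y=\mathbf 1\{|\zeta_1|\le1\}\,(\zeta_1+\sigma'G_1)\,v(\nu+\zeta+\sigma'G).$$
Both variables have $L^2$ norm at most $2\|v\|_\infty\le C\Lambda\|f\|$. Their expectations therefore differ by at most $C\Lambda\|f\|/\sqrt n$, which is allowed in (11).

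Finally, condition on $\zeta$ and apply Parseval's identity on the torus. Since $|\hat f(k)|\le1$,
$$|\mathbb EY|\le\sum_{\|k\|_\infty>K}(1+|k|)e^{-\sigma'^2|k|^2/2}\le CR^{|\mathcal W_i|+1}e^{-\sigma_0^2K^2/(4R^2)}.$$
As $R\le n$, this is at most $C/n$ when $C_1$ in (6) is large enough. ∎

**Concentration.** Fix a reference image for which (11) holds, and fix $t$. Define the linear functional
$$\Xi_i(f)=\varepsilon_if(X_{\mathcal W_i})-(\mathcal K_if)(X_{\mathcal W_i}).$$
Lemma 4 gives $|\Xi_i(f)|\le C\Lambda\|f\|$. In the rescaled units,
$$\hat S_t/R-\sum_if_{i,X}(X_{\mathcal W_i})\,\mu_i=\sum_i\Xi_i(f_{i,X}).\tag{13}$$

We now arrange the noise into independent blocks. Under (I), put $r=0$ and $Z_i=\varepsilon_i$. Under (D), let $Z_i$ consist of the pairs $(\omega_s,G_s)$ with $\|s-i\|_\infty\le w+r$. In both cases, $Z_i$ determines the noise on $\mathcal W_i$ and affects no pixel farther than $w+2r$ from $i$.

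Let $X^{(i)}$ be $X$ with the pixels at distances in $(w,w+2r]$ from $i$ set to zero, and put $F_i=f_{i,X^{(i)}}$. The function $f_{i,x}$ ignores the values of $x$ on $\mathcal W_i$. Hence $F_i$ does not depend on $Z_i$. Only a bounded number of pixels was changed, so Lemma 3 gives
$$\sum_i|\Xi_i(f_{i,X})-\Xi_i(F_i)|\le C\Lambda\kappa/h.\tag{14}$$

Partition $\Omega$ into the residue classes modulo $2w+4r+1$ in both coordinates. Within one class, the blocks $Z_i$ are disjoint and hence independent. Fix a class, and condition on all underlying i.i.d. variables outside its blocks. Put
$$b_i=\mathbb E[\Xi_i(F_i)\mid(Z_j)_{j\ne i}],\qquad Y_i=\Xi_i(F_i)-b_i.$$
Because $F_i$ does not depend on $Z_i$, Lemmas 3 and 4 give
$$|b_i|\le C\Lambda\kappa\sqrt{\lambda/m},\qquad|Y_i|\le C\Lambda\kappa.\tag{15}$$

Changing another block $Z_j$ of the class changes a bounded number of pixels, all farther than $w$ from $i$. By Lemma 3, it changes $\Xi_i(F_i)$ and $b_i$ by at most $C\Lambda\kappa/(nh)$. Thus (9) applies with $M=C\Lambda\kappa$ and $\beta=C\Lambda\kappa/(nh)$.

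There is a bounded number of classes. As $t$ varies, there are at most $C\sqrt n$ different families of functions (7). Take $p=C\lambda$ in (9), and use $\mathbb P(|Y|>e\|Y\|_{L^p})\le e^{-p}$ and a union bound. With probability at least $1-\alpha/2$, for every class and every $t$,
$$\Big|\sum_iY_i\Big|\le C\Lambda\kappa\Big(\frac{\lambda\log n}{h}+\sqrt{\lambda n}\Big).$$

Combine this with (14) and (15). Using $m\le n$ and $\lambda\ge\log n$, the absolute value of (13) is at most
$$C\Lambda\kappa\Big(\frac{\lambda\sqrt n}{\log n}+n\sqrt{\frac\lambda m}\Big)\le C\,\frac{\ell\log\log n}{\sqrt{\log n}}\,\frac{\lambda n}{\sqrt m}\le\frac{\mathcal E}{R}.$$

**Return to the hard threshold.** The weight $f_{i,X}(X_{\mathcal W_i})$ equals $\mathbf 1\{i\in\mathcal M_t\}$ unless $t'<a_i(X)<t'+h$. At most $n_t$ pixels are exceptional, and each contributes at most $R$ in the original units. This proves (2).

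For $t\le-B-h$ we have $n_t=0$, so $|\hat S_{-\infty}-S_{-\infty}|\le\mathcal E$. Inequality (3) follows by the triangle inequality. ∎

### B.2 Proof of Theorem 2

**(a)** We argue by duality, as is usual for the bias of linear estimators (see Polyanskiy and Wu, 2019). Let
$$G(z)=\mathbb Ee^{\mathrm ik\cdot\varepsilon+\mathrm iz\varepsilon_1},$$
so that $|G(z)|\le e^{|\operatorname{Im}z|}$. After cancelling $e^{\mathrm ik\cdot\nu}$, condition (5) becomes
$$\sup_{|u|\le1}\Big|\sum_{|l|\le J}c_lG(l)e^{\mathrm ilu}+\mathrm iG'(0)\Big|\le\Lambda_0/J.$$

For a complex measure $\Delta$ on $[-1,1]$ of total variation at most one, put
$$D(z)=\int e^{\mathrm izu}\Delta(du),\qquad s=\max_{|l|\le J}|D(l)G(l)|.$$
The functions $\sum_lc_lG(l)e^{\mathrm ilu}$ with $\sum_l|c_l|\le\Lambda_0$ form a compact, convex and balanced subset of $C[-1,1]$. By the Hahn–Banach theorem, its distance from the constant $-\mathrm iG'(0)$ equals $\sup_\Delta\{|D(0)G'(0)|-\Lambda_0s\}$. It therefore suffices to prove
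$$|D(0)G'(0)|\le\Lambda_0(s+1/J).\tag{16}$$

Put $F(z)=D(z)\sin(z/2)/(z/2)$ and $H=FG$. Then $|F(z)|\le e^{3|\operatorname{Im}z|/2}$, and $|H(l)|\le s+2/J$ for every integer $l$. Moreover, $H$ is the Fourier transform of a complex measure on $[-5/2,5/2]$.

Choose a smooth function $\chi$ that equals one on this interval and has compact support in $(-\pi,\pi)$. The Fourier coefficients of $\chi(x)e^{\mathrm itx}$ are samples, along a shifted integer lattice, of the rapidly decreasing Fourier transform of $\chi$. Their $\ell_1$ norm is therefore bounded by an absolute constant $C_2\ge1$, uniformly in $t\in\mathbb R$. Integrating the Fourier series against the measure gives
$$\sup_{\mathbb R}|H|\le\delta:=\min\{1,\ C_2(s+2/J)\}.$$
Since $\delta\ge1/J$, Lemma 2 gives $|F(0)G'(0)|\le C\delta\log\log J$. As $F(0)=D(0)$, this proves (16).

**(b)** For an integer $L\ge2$, define
$$\Gamma(t)=\Big(\frac{\sin(t/(4L))}{t/(4L)}\Big)^{2L}\prod_{j=1}^L\Big(1-\frac t{40j}\Big),\qquad\eta=(5L)^{-2L}.$$
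Then $\Gamma(0)=1$, $|\Gamma'(0)|\ge(\log L)/40$, and $\eta|\Gamma(t)|\le(1+|t|)^{-2}$ on $\mathbb R$. The function $\Gamma$ has exponential type $1/2$. By the Paley–Wiener theorem, $\eta\Gamma(t)=\int e^{\mathrm itx}\gamma(x)\,dx$ for a function $\gamma$ supported in $[-1/2,1/2]$. Fourier inversion gives $|\gamma|\le1/\pi$.

We claim that $|\Gamma(t)\Gamma(-t)|\le1$ on $\mathbb R$. Put $u=t/40$ and $Q=\prod_{j\le L}|1-u^2/j^2|$.

- If $|u|\le L/2$, Euler's product for the sine gives $Q\le\prod_{j>L}(1-u^2/j^2)^{-1}\le e^{2u^2/L}$.
- If $|u|\ge L/2$, then $Q\le\prod_{j\le L}(4u^2/j^2)\le(4e^2u^2/L^2)^L$.

In both cases, $Q\le(1+30u^2/L^2)^L$. On the other hand, $(\sin x/x)^2\le(1+x^2/3)^{-1}$. The sine factors of $\Gamma(t)\Gamma(-t)$ thus contribute at most $(1+33u^2/L^2)^{-2L}$, which proves the claim.

Let the noise have density proportional to $1+2\operatorname{Re}(\gamma(x)e^{-\mathrm ikx})$ on $[-1/2,1/2]$. Its characteristic function is
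$$\varphi(t)=\frac{\sin(t/2)/(t/2)+\eta\Gamma(t-k)+\eta\Gamma(-t-k)}{1+2\eta\Gamma(-k)}.$$
Let $\Delta(du)=\gamma(-u)e^{-\mathrm iku}du$. This measure has total variation at most one, and its transform is $D(t)=\eta\Gamma(k-t)$. As $k\to\infty$ with $L$ fixed,
$$\sup_{\mathbb R}|D\varphi|\le\eta^2+o(1),\qquad|D(k)\varphi'(k)|\to\eta^2|\Gamma'(0)|.$$

Suppose that $\sum_lc_le^{\mathrm ilx}$ makes the left side of (5) at most $\eta^2$. Integrating over $\nu$ against $\Delta$ gives
$$|D(k)\varphi'(k)|\le\sum_l|c_l|\,\sup_{\mathbb R}|D\varphi|+\eta^2.$$
For large $k$, this implies $\sum_l|c_l|\ge(\log L)/40-2$. Given $\delta$, take the largest $L$ with $(5L)^{-4L}\ge\delta$. Then $\log L\sim\log\log(1/\delta)$ as $\delta\to0$. ∎

### B.3 Proof of Lemma 1

Extend all dot products bilinearly to complex vectors. If $\|\operatorname{Im}u\|_\infty^2\le\epsilon_0/2$, then
$$\operatorname{Re}\big(\epsilon_0+(\Pi u)\cdot(\Pi u)/d\big)\ge\epsilon_0/2+\|\Pi\operatorname{Re}u\|_2^2/d.$$
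Hence LN is holomorphic and bounded on a tube around $\mathbb R^d$. By Cauchy's estimates, it is Lipschitz on the tube of half the width. The MLP is entire, so it is bounded and Lipschitz on bounded sets.

Suppose that all tokens entering an attention sublayer have sufficiently small imaginary parts. The logits are then bounded and have imaginary parts at most one in absolute value. Their exponentials have real parts at least $c$, so each softmax denominator has modulus at least $cN$. Thus the weights $A^p_{jk}$ are holomorphic and $|A^p_{jk}|\le C/N$.

For two such token arrays $u,\tilde u$, put $D_j=\min(1,\|u_j-\tilde u_j\|_\infty)$, and let $\bar D$ be the average of the $D_j$. The exponentiated logit for $(j,k)$ changes by at most $C(D_j+D_k)$. Therefore
$$|A^p_{jk}-\tilde A^p_{jk}|\le\frac CN(D_j+D_k+\bar D),\qquad\|v_j-\tilde v_j\|_\infty\le\|u_j-\tilde u_j\|_\infty+C(D_j+\bar D).\tag{17}$$
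The MLP sublayer satisfies the analogue of the second bound, without $\bar D$.

Taking $\tilde u=\operatorname{Re}u$ shows that each sublayer multiplies the largest imaginary part by at most $C$. For sufficiently small $\rho$, these estimates therefore hold in all $2L$ sublayers.

Now let two inputs in the tube differ only in patch $j_*$. We have $\bar D\le1/N+\max_{j\ne j_*}D_j$. By (17) and induction, $D_j\le C/N$ for all $j\ne j_*$ in every sublayer. Hence every attention entry with $j,k\ne j_*$ changes by at most $C/N^2$.

For $k\ne0$, expand $\bar A_{0k}$ over the nonempty subsets of layers. A subset of size $s$ contributes $(N+1)^{s-1}$ paths from $0$ to $k$, each of weight at most $CN^{-s}$ in modulus. This gives $|N\bar A_{0k}|\le C$.

Suppose also that $k\ne j_*$. The weight of a path avoiding $j_*$ changes by at most $CN^{-s-1}$, and at most a fraction $s/N$ of the paths visit $j_*$. Hence $N\bar A_{0k}$ changes by at most $C/N=Cb^2/n$.

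Finally, a pixel farther than $2b$ from $i$ lies in none of the patches whose scores are averaged in $a_i$. ∎

### B.4 Proof of Lemma 2

We use two classical facts (Boas, 1954). If an entire function $f$ of exponential type at most $\sigma$ is bounded by $M$ on $\mathbb R$, then $|f(z)|\le Me^{\sigma|\operatorname{Im}z|}$, and $|f'|\le\sigma M$ on $\mathbb R$.

Put $U=F'G$, $V=FG'$ and $M=\sup_{\mathbb R}|V|\le2$. Then $|U+V|=|(FG)'|\le4\delta$ on $\mathbb R$. We may assume that $M>16\delta$. After a real translation, we may also assume that $|V(0)|\ge3M/4$. It follows that
$$|U(0)|\ge M/2,\qquad\sup_{\mathbb R}|U|\le5M/4,\qquad|G(0)|\ge|U(0)|/2\ge\delta.$$
In particular, $|U(z)/U(0)|\le\frac52e^{4|z|}$.

Let $\mathsf n(s)$ count the zeros of $G$ in $|z|\le s$, with multiplicity. Every zero of $G$ is a zero of $U$. Jensen's formula for $U$ on the disc of radius $es$ therefore gives
$$\mathsf n(s)\le\log(5/2)+4es.$$
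This count does not depend on $\delta$. Since $\log(5/2)<1$, we have $\mathsf n(s)=0$ for $s\le c$, and $\mathsf n(s)\le Cs$ for all $s$. By partial summation over the zeros $z_j$ of $G$,
$$\sum_{|z_j|<\varrho}|z_j|^{-1}\le C(1+\log\varrho)\qquad(\varrho\ge1).\tag{18}$$

Choose $\varrho\in[1+\log(1/\delta),\,2+\log(1/\delta)]$ so that $G$ has no zero on $|z|=\varrho$. As in Nevanlinna's lemma on the logarithmic derivative (Hayman, 1964), differentiate the Poisson–Jensen formula:
$$\frac{G'(0)}{G(0)}=\frac1{\pi\varrho}\int_0^{2\pi}e^{-\mathrm i\vartheta}\log|G(\varrho e^{\mathrm i\vartheta})|\,d\vartheta-\sum_{|z_j|<\varrho}\Big(\frac1{z_j}-\frac{\bar z_j}{\varrho^2}\Big).$$

On the circle, $\log|G|\le2\varrho$, and the mean of $\log|G|$ is at least $\log|G(0)|\ge\log\delta$. The mean of $\big|\log|G|\big|$ is therefore at most $4\varrho+\log(1/\delta)\le5\varrho$. Thus the integral term has modulus at most $10$.

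Each term of the sum has modulus at most $1/|z_j|$. By (18),
$$\tfrac34M\le|V(0)|=|F(0)G(0)|\,\Big|\frac{G'(0)}{G(0)}\Big|\le C\delta(1+\log\varrho).\qquad∎$$

### B.5 Proofs of Theorems 3 and 4

**Theorem 3.** Let $u^4=1/(100m)$, and compare two scenarios.

- In scenario 0, $\mu=0$ and the noise has law $P_u$.
- In scenario 1, the $\mu_i$ are i.i.d. uniform on $\{-u,u\}$ and the noise has law $P_0$.

The image $X$ has the same law in both. Since $\chi^2(P_u\|P_0)=\cosh(u^2)-1\le u^4$, the laws of the reference images are within total variation $\frac12(e^{0.01}-1)^{1/2}<0.1$. The same bound holds for the complete data.

In scenario 0, $\theta_t=0$. In scenario 1, condition on the signs of the $X_i$. The $\mu_i$ remain independent, with means $\pm u(2\Phi(u)-1)$, where $\Phi$ is the standard normal distribution function. Hence $\theta_t$ has conditional mean $2u(2\Phi(u)-1)\ge1.5u^2$ and conditional variance at most $u^2(|\mathcal M_t|^{-1}+|\mathcal M_t^c|^{-1})$.

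Both sets contain at least $n/3$ pixels with probability tending to one, and $nu^2\ge\sqrt n/10$. By Chebyshev's inequality, $\theta_t\ge u^2$ with probability $1-o(1)$, uniformly in $m\le n$.

In scenario 0, the interval therefore contains both $0$ and a point of $[u^2,\infty)$ with probability at least $0.7-o(1)$. Since $u^2=1/(10\sqrt m)$, the theorem follows. ∎

**Theorem 4.** Let $\mu'$ agree with $\mu$ outside $M$. On $M$, let it equal the average of $\mu$ over $M^c$. Then $\mu'\in[0,1]^\Omega$ has zero contrast. Both vectors are bounded above by $\max_{j\notin M}\mu_j$.

The density of $X$ under $\mu$ is proportional to
$$e^{-\sum_ix_i}\,\mathbf 1\{x_i\ge\mu_i\text{ for all }i\}.$$
On $\{\mathcal M=M\}$, every pixel in $M$ is brighter than every pixel outside $M$. The constraints outside $M$ therefore imply those inside $M$, for both $\mu$ and $\mu'$. The two densities are thus proportional on this event, and the two conditional laws coincide. The reference image also has the same law in both cases. The conditional rejection probability under $\mu$ hence equals that under $\mu'$, which is at most $\alpha$. ∎

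**The example in §4.** The cutoff for the brightest quarter converges in probability to $\log(2+2e)>1$. The proportion of selected pixels with $\mu_i=1$ tends to $e/(1+e)$. Hence
$$\theta_t\to\tfrac43\Big(\frac e{1+e}-\frac12\Big)\approx0.31.$$
By (8), the borderline pixels have values within $O(h)$ of the cutoff. Pixel values have bounded densities, so the Dvoretzky–Kiefer–Wolfowitz inequality, applied to each half of the image, gives $n_t=O_{\mathbb P}(nh)$. Thus $W_t\to0$ in probability. Applying Theorem 1 also at level $1/n$, with $R=O(\log n)$ chosen for that level, shows that $\hat\theta_t-\theta_t\to0$ in probability. The power therefore tends to one. The same bound on $n_t$ holds in scenario 0 of Theorem 3, so that lower bound applies in the regime where $W_t$ is $\mathrm{polylog}(n)/\sqrt m$.

## References

- S. Abnar and W. Zuidema (2020). Quantifying attention flow in transformers. *ACL*.
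- R. Averkamp and C. Houdré (2006). Stein estimation for infinitely divisible laws. *ESAIM Probab. Stat.* 10.
- R. Berk, L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. *Ann. Statist.* 41.
- R. P. Boas (1954). *Entire Functions*. Academic Press.
- O. Bousquet, Y. Klochkov and N. Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*. arXiv:1910.07833.
- V. Castin, P. Ablin and G. Peyré (2024). How smooth is attention? *ICML*.
- A. Dosovitskiy et al. (2021). An image is worth 16x16 words: Transformers for image recognition at scale. *ICLR*.
- V. N. L. Duy, S. Iwazaki and I. Takeuchi (2022). Quantifying statistical significance of neural network-based image segmentation by selective inference. *NeurIPS*.
- J. Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.
- M. Fathi, L. Goldstein, G. Reinert and A. Saumard (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50.
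- V. Feldman and J. Vondrák (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- V. Gupta, M. Huang and P. Rusmevichientong (2021). Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438.
- V. Gupta and P. Rusmevichientong (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Sci.* 67.
- W. K. Hayman (1964). *Meromorphic Functions*. Clarendon Press.
- J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44.
- A. Meister (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* 16.
- D. Miwa, V. N. L. Duy and I. Takeuchi (2023). Valid p-value for deep learning-driven salient region. *ICLR*. arXiv:2301.02437.
- M. H. Neumann (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.* 7.
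- H. Ota (2027). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.
- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- T. Shiraishi, D. Miwa, T. Katsuoka, V. N. L. Duy, K. Taji and I. Takeuchi (2024). Statistical test for attention map in Vision Transformer. arXiv:2401.08169.
- C. M. Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- X. Tian and J. Taylor (2017). Asymptotics of selective inference. *Scand. J. Stat.* 44.
- R. J. Tibshirani, A. Rinaldo, R. Tibshirani and L. Wasserman (2018). Uniform asymptotic inference and the bootstrap after model selection. *Ann. Statist.* 46.
- S. Torres (2026). Tweedie calculus. arXiv:2604.14486.
- C.-H. Zhang (2005). Estimation of sums of random variables: Examples and information bounds. *Ann. Statist.* 33.
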